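# Message Size of Stable Distributed Off-Policy Temporal Difference Algorithms with Arbitrary Local Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed GTD2(λ) with p features has two versions. With consensus on the auxiliary variables, the agents send 2p numbers per round and reach the temporal difference solution of their pooled data. With local auxiliary variables, they send p numbers and generally reach another point. We determine how much of the additional communication can be replaced by local memory and computation. We consider noise-free, smooth, time-invariant two-party protocols with arbitrary finite memory. They must produce the pooled solution at a linearly stable fixed point that depends continuously on the behavior policies. For p ≥ 2, constant γ ∈ (0,1) and λ ∈ [0,1), and messages of equal size, the worst-case message size is exactly 2p for affine protocols and exactly 2p−1 for general ones. Sending only 2p−1−d numbers in one direction, 1 ≤ d < p, requires at least (d+1)(p−d/2) in the other, and (d+3)p suffice. The lower bounds hold whenever the permitted distribution mismatch exceeds 1/γ². Up to that value, p numbers suffice.**

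## I. Introduction

In cooperative off-policy learning, agents follow different behavior policies and evaluate one target policy. Gradient temporal difference (TD) methods [4] obtain stability by adjoining $p$ auxiliary variables to the $p$ parameters of the value function. Their distributed versions add consensus iterations [2], [3].

Stanković, Beko, Ilić and Stanković [1] ask whether consensus should include the auxiliary variables. Their AlgB includes them, and its limit is the TD solution that a fusion center would compute from the pooled data. Their AlgA keeps them local, which halves the messages but generally changes the limit. One might hope that a better local recursion would combine the messages of AlgA with the limit of AlgB. For a single agent, the auxiliary vector can indeed be replaced by a memory of past samples [5].

In this paper we show that local memory is no substitute for communication. We work with the mean dynamics of smooth time-invariant algorithms, and require a linearly stable equilibrium that varies continuously with the behavior policies. Each agent may know the model and its own statistics exactly. The worst-case results are as follows.

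1. AlgB has the smallest possible messages among affine protocols. It is also optimal among nonlinear consensus algorithms that average the parameter vector itself and have nondegenerate local dynamics.
2. A general nonlinear protocol can save exactly one number in both directions.
3. Each further number saved in one direction costs order $p$ numbers in the other. If one party sends only $p$ numbers, the other must send at least $p(p+1)/2$.

Existing communication lower bounds for linear systems [6] and for distributed reinforcement learning [7], [8] count total bits or rounds. They do not determine the size of a message that may be repeated indefinitely. Closer to our problem are the dimension bounds for smooth protocols [9], [10], and especially the finding in mathematical economics that stable adjustment can need much more information than the description of an equilibrium [11], [12] (see also [13]). The idea of pricing stability by message dimension comes from that literature. To our knowledge, the bounds below are new. Their proof uses the classical cohomology of the rotation group [14].

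Section II defines the problem and the protocols. Section III proves the lower and upper bounds, and Section IV discusses their scope.

## II. Distributed Temporal Difference Protocols

### A. Problem Formulation

Consider a finite Markov decision process (MDP) with target transition matrix $P$, reward vector $r$, and a feature matrix $\Phi$ with $p\ge2$ independent columns. Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$, and put $P^{(\lambda)}=(1-\lambda)(I-\gamma\lambda P)^{-1}\gamma P$.

The behavior policy $\pi_i$ of agent $i$ induces an irreducible chain that allows all target transitions. Its invariant distribution is $\xi_i$, and $\Xi_i=\operatorname{diag}\xi_i$. As in [1], define $H_i=\Phi^T\Xi_i\Phi$ and

$$C_i=[G_i\;\;b_i]=\Phi^T\Xi_i(I-\gamma\lambda P)^{-1}[(\gamma P-I)\Phi\;\;\;r].\tag{1}$$

We treat two agents with known weights $\psi_1,\psi_2>0$ summing to one. Section IV extends the lower bounds to larger networks. A bar denotes the $\psi$-weighted average. With the coefficients $q_i$ of [1] equal to one, the mean ODE of AlgB is

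$$\dot\theta=-\bar G^Tw,\qquad \dot w=\bar G\theta+\bar b-\bar Hw.\tag{2}$$

If $\bar G$ is nonsingular, $\theta$ converges to the *pooled solution*

$$\theta^*=-\bar G^{-1}\bar b.\tag{3}$$

The *mismatch* of a distribution $\xi$ is $\max_s(\xi^TP)_s/\xi_s$. It equals one in the on-policy case. A pair of behavior policies is *$\kappa$-admissible* if both mismatches are at most $\kappa$ and $\bar G$ is nonsingular.

### B. Definition of the Protocols

Party $i$ has a state $z_i\in\mathbb R^{n_i}$, with $n_i$ arbitrary. In each round it sends $y_i\in\mathbb R^{m_i}$. Writing $i'=3-i$, its message, next state and estimate are

$$y_i=Y_i(z_i,y_{i'};\pi_i),\quad z_i^+=F_i(z_i,y_{i'};\pi_i),\quad \theta_i=\vartheta_i(z_i;\pi_i).\tag{4}$$

These maps may be designed for the given MDP. We assume:

(A1) The maps in (4) are $C^1$ in all arguments, on open domains. The $m_1+m_2$ scalars are sent in a fixed order, and none depends on a scalar sent later.

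Thus a round may contain several exchanges, and it defines a map $(z_1,z_2)\mapsto(z_1^+,z_2^+)$.

(A2) For every $\kappa$-admissible pair, this map has a fixed point at which $\theta_1=\theta_2=\theta^*$ and its Jacobian has spectral radius less than one. The fixed point depends continuously on the pair.

A protocol satisfying (A1) and (A2) is *$\kappa$-valid*. By the implicit function theorem, the continuity in (A2) is automatic if the stable fixed point is unique. A protocol is *affine* if the maps (4) are affine in $(z_i,y_{i'})$. Its coefficients may depend nonlinearly on $\pi_i$.

A *consensus algorithm* averages a vector $x\in\mathbb R^m$ and keeps further variables $\zeta_i$ local. Its mean ODE has the form

$$\dot x=\sum_i\psi_if_i(x,\zeta_i;\pi_i),\qquad \dot\zeta_i=h_i(x,\zeta_i;\pi_i).\tag{5}$$

AlgA has $x=\theta$ and $\zeta_i=w_i$, while AlgB has $x=(\theta,w)$. To (5) we associate the protocol

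$$y_i=x_i+\alpha f_i,\qquad x_i^+=\psi_1y_1+\psi_2y_2,\qquad \zeta_i^+=\zeta_i+\alpha h_i,\tag{6}$$

where $f_i,h_i$ are evaluated at $z_i=(x_i,\zeta_i)$. It has $m_1=m_2=m$. The round map takes values in the subspace $x_1=x_2$, on which it is the Euler step of (5). Its eigenvalues at an equilibrium are therefore $0$ and $1+\alpha\mu$, where $\mu$ ranges over the eigenvalues of the linearization of (5).

## III. Communication Analysis

### A. Prerequisites

*1) A Test MDP:* We first realize all small matrices $C_i$ by changing only the behavior policy. Geometrically growing features are a familiar device in off-policy counterexamples (see, e.g., [18]).

*Lemma 1:* For every $\kappa>\gamma^{-2}$ there are an MDP with $p$ independent features, an open ball $\Omega\subset\mathbb R^{p\times(p+1)}$ centered at zero, and an affine family of behavior policies $\pi(C)$, $C\in\Omega$, with the following properties. The policy $\pi(C)$ has positive transition probabilities and mismatch at most $\kappa$, and its matrix (1) equals $C$.

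*Proof:* Choose $\varrho\in(1/\kappa,\gamma^2)$. Let $\mathcal I$ be the set of triples $\iota=(j,k,\sigma)$ with $1\le j\le p$, $1\le k\le p+1$ and $\sigma=\pm1$. The states are $(\iota,\ell)$, $0\le\ell\le T$, and one further state $o$. An action selects the next state. The target policy follows the paths

$$(\iota,0)\to(\iota,1)\to\cdots\to(\iota,T)\to o\to o.$$

Let $e_1,\dots,e_p$ be the unit vectors of $\mathbb R^p$, and put $e_{p+1}=0$. The features are $\phi(o)=0$ and

$$\phi(\iota,0)=e_j,\qquad \phi(\iota,\ell)=\gamma^{-\ell}(e_j+\sigma e_k),\quad \ell\ge1.$$

The reward is $\sigma$ at $(\iota,0)$ when $k=p+1$, and zero otherwise.

Let $\hat e_k$ be the unit vectors of $\mathbb R^{p+1}$. The matrix $[(\gamma P-I)\Phi\;\;r]$ has row $\sigma\hat e_k^T$ at $(\iota,0)$, row $-[\phi(\iota,T)^T\;\;0]$ at $(\iota,T)$, and zero rows elsewhere. After multiplication by $(I-\gamma\lambda P)^{-1}$, the row at $(\iota,\ell)$ becomes

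$$\mathbf 1_{\{\ell=0\}}\,\sigma\hat e_k^T-(\gamma\lambda)^{T-\ell}[\phi(\iota,T)^T\;\;0].\tag{7}$$

For $U$ in the cube $|U_{jk}|<\min\{1,\kappa\varrho-1\}$, assign the masses

$$\omega(\iota,0)=1+\sigma U_{jk},\qquad \omega(\iota,\ell)=\varrho^\ell\ \ (\ell\ge1),\qquad \omega(o)=\frac{|\mathcal I|}{\kappa-1}.$$

They are positive and satisfy $\omega^TP\le\kappa\omega^T$ state by state. Their sum $c_T$ does not depend on $U$. Let the behavior policy draw every next state from $\xi=\omega/c_T$, which is then its invariant distribution.

By (7), the matrix (1) equals $(2U-E_T(U))/c_T$, where

$$E_T(U)=\sum_{\iota,\ell}\omega(\iota,\ell)(\gamma\lambda)^{T-\ell}\phi(\iota,\ell)[\phi(\iota,T)^T\;\;0].$$

The map $E_T$ is affine. Its coefficients are bounded by a constant times $\sum_{\ell=0}^T(\varrho/\gamma^2)^\ell\lambda^{T-\ell}$, which tends to zero. For large $T$, therefore, $U\mapsto2U-E_T(U)$ is an affine bijection whose zero lies in the open cube. Inverting it near zero gives $\pi(C)$. ∎

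*2) Topological Facts:* All cohomology has coefficients in $\mathbb Z/2$. Let $GL_n$ be the group of invertible real $n\times n$ matrices. For $1\le k<n$, let $V_{n,k}$ be the space of $n\times(n-k)$ matrices of full rank.

For $j\ge1$, let $\chi_j\in H^j(GL_n)$ be the cohomology suspension of the $(j+1)$-st universal Stiefel–Whitney class. For a continuous map $f$ into $GL_n$, write $\chi_j(f)=f^*\chi_j$. We use the following classical results. For (T1)–(T3) see [14] and [15, Secs. 3.D, 4.2], and for (T4) see [16].

(T1) $\chi_j(fh)=\chi_j(f)+\chi_j(h)$ and $\chi_j(\operatorname{diag}(f,h))=\chi_j(f)+\chi_j(h)$.

(T2) The space $V_{n,k}$ is $(k-1)$-connected. Deleting the first $k$ columns defines a fiber bundle $GL_n\to V_{n,k}$. For $j\ge k$, the class $\chi_j$ is the pullback of a class on $V_{n,k}$.

(T3) For $1\le k\le p-1$, the product $\chi_k\chi_{k+1}\cdots\chi_{p-1}$ is nonzero on $SO(p)$.

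(T4) A connected noncompact $C^1$ manifold of dimension $k\ge1$ is homotopy equivalent to a complex of dimension at most $k-1$.

The class $\chi_j(f)$ vanishes if $f$ is null-homotopic. By (T1), it is unchanged by fixed permutations of rows or columns. For a block triangular matrix, it is the sum of the classes of the diagonal blocks. For a matrix with an invertible principal block, it is the sum of the classes of that block and of its Schur complement.

### B. Global Model

Fix a $\kappa$-valid protocol for the MDP of Lemma 1, and identify $\pi_i$ with $C_i\in\Omega$. Substitute $y_1=Y_1(z_1,y_2;C_1)$. The fixed point is then a zero of

$$\begin{aligned}R_1&=z_1-F_1(z_1,y_2;C_1),\\ R_0&=y_2-Y_2(z_2,y_1;C_2),\\ R_2&=z_2-F_2(z_2,y_1;C_2).\end{aligned}$$

Consider the compact family of problems

$$G_1=-\frac{\tau\varepsilon}{\psi_1}g^T,\qquad G_2=-\frac{(1-\tau)\varepsilon}{\psi_2}g^T,\qquad b_1=b_2=0,\tag{8}$$

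where $g\in SO(p)$, $\tau\in[0,1]$, and $\varepsilon>0$ is small enough that $C_i\in\Omega$. On this family $\bar G=-\varepsilon g^T$ and $\theta^*=0$. At $\tau=0$ only party 2 knows $g$, and at $\tau=1$ only party 1 does. We shall use (A2) only in a neighborhood of (8).

At the fixed points, define the following continuous matrix functions of $(g,\tau)$:

$$J=\frac{\partial(R_1,R_0,R_2)}{\partial(z_1,y_2,z_2)},\qquad \hat J=\frac{\partial(R_1,\vartheta_1,R_0,R_2)}{\partial(z_1,y_2,z_2,b_2)}.$$

*Lemma 2:* The matrix $\hat J$ is invertible. For every $\tau$ and $j\ge1$, the class $\chi_j(\hat J(\cdot,\tau))$ is the restriction of $\chi_j$ to $SO(p)$.

*Proof:* By the ordering in (A1), the block $\partial R_0/\partial y_2$ is unit lower triangular, and hence null-homotopic. Its Schur complement in $J$ is $I-M$, where $M$ is the Jacobian of the round map. By (A2), $I-tM$ is invertible for all $t\in[0,1]$. Thus $J$ is invertible and $\chi_j(J)=0$.

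Continuity and the implicit function theorem show that the fixed point is $C^1$ in $(C_1,C_2)$. Move the rows of $\vartheta_1$ to the bottom of $\hat J$. The Schur complement of $J$ is then the derivative of the equilibrium value of $\theta_1$ with respect to $b_2$. By (3), it equals

$$-\psi_2\bar G^{-1}=(\psi_2/\varepsilon)\,g.$$

Both assertions follow. ∎

Party 1 has no direct access to $z_2$ or $b_2$. Consequently,

$$\hat J=\begin{bmatrix}A_1&0\\ W&B\end{bmatrix},\qquad A_i=\frac{\partial(z_i-F_i,\vartheta_i)}{\partial(z_i,y_{i'})},\qquad B=\frac{\partial(R_0,R_2)}{\partial(z_2,b_2)}.\tag{9}$$

Here $A_1$ is $(n_1+p)\times(n_1+m_2)$ and $B$ is $(n_2+m_2)\times(n_2+p)$. Since $\hat J$ is invertible, $A_1$ is surjective and $B$ is injective. Exchanging the parties shows that $A_2$ is also surjective.

The matrix $A_i$ is a function of $(z_i,y_{i'};C_i)$ only, and $B$ is a function of $(z_2,y_1;C_2)$ only. With all maps evaluated at $C_i=0$, define

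$$Z_i=\{(z_i,y_{i'}):\ F_i=z_i,\ \ \vartheta_i=0,\ \ A_i\text{ is surjective}\}.$$

This is a $C^1$ manifold of dimension $m_{i'}-p$. The memory size $n_i$ has cancelled.

### C. Lower Bounds

*Lemma 3:* Suppose that $m_2=p+k$ with $1\le k\le p-1$, and that $Z_1$ has no compact component. Then

$$m_1-p\ \ge\ D_k:=k+(k+1)+\cdots+(p-1).$$

The inequality is strict if $Z_2$ has no compact component either.

*Proof:* First take $\tau=0$, so that $C_1=0$. The map $g\mapsto A_1(g,0)$ factors through one component of $Z_1$. By (T4), this component has the homotopy type of a complex of dimension at most $k-1$. The surjective matrices of the size of $A_1$ form a $(k-1)$-connected space, by (T2) and transposition. Hence $A_1(\cdot,0)$ is null-homotopic in that space.

Lifting the homotopy through the bundle in (T2) gives $A_1=[I\;\;0]S$, where $S:SO(p)\to GL_{n_1+m_2}$ is null-homotopic. Write $WS^{-1}=[W'\;\;W'']$, where $W''$ has $k$ columns. Then

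$$\hat J\operatorname{diag}(S^{-1},I)=\begin{bmatrix}I&0\\ W'&Q\end{bmatrix},\qquad Q=[W''\;\;B].$$

Thus $Q$ is invertible and $\chi_j(Q)=\chi_j(\hat J)$. By (T2), Lemma 2 and (T3), there is a class $c\in H^{D_k}(V_{n_2+m_2,k})$ such that

$$B(\cdot,0)^*c=\chi_k(Q)\cdots\chi_{p-1}(Q)\ne0.$$

Now let $\tau$ increase to one. The matrix $B$ stays injective, so $B(\cdot,1)^*c\ne0$ as well. At $\tau=1$ we have $C_2=0$, and $B(\cdot,1)$ factors through the open subset $Z_2'\subset Z_2$ on which $B$ is injective. Therefore $H^{D_k}(Z_2')\ne0$, which forces $m_1-p=\dim Z_2'\ge D_k$.

If equality holds, (T4) shows that $Z_2'$ has a compact component. This component is both open and closed in $Z_2$, so it is a compact component of $Z_2$. ∎

*Theorem 1:* Let $\kappa>\gamma^{-2}$. Every $\kappa$-valid protocol for the MDP of Lemma 1 satisfies the following, whatever its memory sizes.

a) If $m_2\le2p-1-d$ for an integer $1\le d\le p-1$, then

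$$m_1\ge(d+1)(p-d/2).\tag{10}$$

The same holds with the parties exchanged.

b) $\max(m_1,m_2)\ge2p-1$.

c) If the protocol is affine, then $\max(m_1,m_2)\ge2p$.

*Proof:* a) Append zeros to $y_2$, which party 1 ignores, until $m_2=2p-d$. This preserves validity and replaces $Z_1$ by $Z_1\times\mathbb R^\ell$ with $\ell\ge1$. The latter has no compact component. Lemma 3 with $k=p-d$ gives $m_1\ge p+d(2p-1-d)/2$, which is (10).

b) If $m_2\le2p-2$, apply a) with $d=1$.

c) Suppose that $m_1,m_2\le2p-1$, and pad both messages to length $2p-1$. Each $Z_i$ is then an affine space of dimension $p-1\ge1$. The strict form of Lemma 3, with $k=p-1$, gives $m_1>2p-1$. This is a contradiction. ∎

The next result applies directly to algorithms of the form studied in [1].

*Theorem 2:* Let $\kappa>\gamma^{-2}$, and consider (5) on the MDP of Lemma 1, with $f_i,h_i$ of class $C^1$ and $x=(\theta,u)\in\mathbb R^p\times\mathbb R^q$. Suppose that every $\kappa$-admissible pair has an equilibrium, depending continuously on the pair, at which $\theta=\theta^*$, the linearization is Hurwitz, and the matrices $\partial h_i/\partial\zeta_i$ are nonsingular. Then $q\ge p$.

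*Proof:* Restrict the domains to the open sets on which $\partial h_i/\partial\zeta_i$ is nonsingular. By compactness, for small $\alpha$ the protocol (6) satisfies (A2) near the family (8). The proof of Theorem 1b) then gives $q\ge p-1$.

Suppose that $q=p-1$. On $Z_i$, the equation $x_i^+=x_i$ determines $y_{i'}$ from $(x_i,\zeta_i)$. Thus $Z_i$ is homeomorphic to an open subset of

$$\{(u,\zeta_i):h_i((0,u),\zeta_i;\pi(0))=0\}.$$

By the implicit function theorem, the projection to $u\in\mathbb R^{p-1}$ is a local homeomorphism. A compact component of $Z_i$ would have a nonempty image that is both open and compact, which is impossible. The strict form of Lemma 3 now gives $q>p-1$, a contradiction. ∎

### D. Matching Algorithms

*Theorem 3:* For every MDP as in Section II and every $\kappa$, there are $\kappa$-valid protocols of the following kinds:

a) an affine protocol with $m_1=m_2=2p$;

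b) a protocol with $m_1=m_2=2p-1$;

c) for each integer $1\le d\le p-1$, a protocol with $m_2=2p-1-d$ and $m_1=(d+3)p$;

d) if $\kappa\le\gamma^{-2}$, an affine protocol with $m_1=m_2=p$.

*Proof:* Let $L$ be the largest squared norm of a row of $\Phi$ or of $(P^{(\lambda)}-I)\Phi$. The Cauchy–Schwarz inequality gives

$$\|\bar G\|\le L,\qquad\|\bar H\|\le L,\qquad\|\bar G^Tw\|^2\le L\,w^*\bar Hw.$$

a) Apply (6) to the ODE (2) of AlgB, with $\alpha<1/L$. Since $\bar G$ is nonsingular, each eigenvector has $w\ne0$, and we take $\|w\|=1$. Its eigenvalue satisfies $\mu^2+h\mu+c=0$, where $h=w^*\bar Hw\in(0,L]$ and $c=\|\bar G^Tw\|^2\in(0,Lh]$. Real roots lie in $(-h,0)$. Nonreal roots satisfy $|1+\alpha\mu|^2=1-\alpha h+\alpha^2c<1$.

b) We keep the auxiliary vector on the unit sphere and use the length of the transmitted vector to carry one coordinate of $\theta$. Damping is supplied by a local washout filter, a standard device in control.

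Divide each $C_i$ by $L$, so that $\|\bar G\|\le1$. Let $x=(u,\theta^2,\dots,\theta^p)$ with $u\in\mathbb R^p\setminus\{0\}$, where superscripts denote coordinates. Put

$$\theta^1=\log\|u\|,\quad \nu=u/\|u\|,\quad \Pi=I-\nu\nu^T,\quad \delta_i=G_i\theta+b_i.$$

In (5), let $h_i=\nu-\zeta_i$. Let the $u$-component of $f_i$ be $\|u\|(\Pi(\delta_i+\zeta_i)-\nu\nu^T\delta_i)$, and let its $\theta^k$-component be $-(G_i^T\nu)^k$. The ODE becomes

$$\begin{aligned}\dot\theta^1&=-\nu^T\bar\delta,&\quad \dot\theta^k&=-(\bar G^T\nu)^k\quad(k\ge2),\\ \dot\nu&=\Pi(\bar\delta+\bar\zeta),& \dot\zeta_i&=\nu-\zeta_i.\end{aligned}\tag{11}$$

Set $c=1/\|\bar G^{-T}e_1\|\in(0,1]$ and $\nu_*=c\,\bar G^{-T}e_1$. Then $\theta=\theta^*$, $\nu=\zeta_i=\nu_*$ is an equilibrium, and it depends continuously on the behavior policies.

Let $G'$ consist of the last $p-1$ columns of $\bar G$. Its range is $\nu_*^\perp$. Write $\Pi_*=I-\nu_*\nu_*^T$, and let $a,\eta,v,\omega$ be the perturbations of $\theta^1$, $(\theta^2,\dots,\theta^p)$, $\nu$ and $\Pi_*\bar\zeta$. Then $v,\omega\in\nu_*^\perp$, and the linearization is

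$$\begin{aligned}\dot a&=-ca,&\quad\dot\eta&=-G'^Tv,\\ \dot v&=G'\eta+\omega-v+a\,\Pi_*\bar Ge_1,&\dot\omega&=v-\omega.\end{aligned}$$

The remaining perturbations, those of $\zeta_1-\zeta_2$ and $\nu_*^T\bar\zeta$, have eigenvalue $-1$. The singular value decomposition of $G'$ shows that the other eigenvalues are $-c$ and the roots of

$$\mu^3+2\mu^2+\sigma^2\mu+\sigma^2,$$

where $\sigma\in(0,1]$ ranges over the singular values of $G'$.

This cubic is negative at $-2$ and positive at $-3/2$, so it has a root $-t$ with $3/2<t<2$. The other two roots have product $\sigma^2/t$ and sum $t-2=-\sigma^2(t-1)/t^2$. Their discriminant is negative, so they are conjugate and satisfy

$$|1+\alpha\mu|^2=1-\frac{\alpha\sigma^2}{t}\Big(\frac{t-1}{t}-\alpha\Big).$$

For $\alpha=1/3$ this is less than one. The real eigenvalues lie in $(-2,0)$ and also satisfy $|1+\alpha\mu|<1$. Hence (6) is valid.

c) Party 2 stores $\theta$. Put $k=p-1-d$, and split $G_1$ into its first $k$ rows $G_1^a$ and its last $d+1$ rows $G_1^b$. A round has four steps.

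1. Party 2 sends $\theta$.
2. Party 1 sends $G_1\theta+b_1$ and $G_1^b$.
3. Party 2 computes $\delta=\bar G\theta+\bar b$ and sends its first $k$ entries $\delta^a$.
4. Party 1 sends $(G_1^a)^T\delta^a$.

Party 2 now knows $\bar G^T\delta$ and sets $\theta^+=\theta-\alpha\bar G^T\delta$, with $\alpha<1/L^2$. Party 1 stores the received $\theta$. The message sizes are as stated. Both estimates equal $\theta^*$ at the fixed point, and the nonzero eigenvalues are those of $I-\alpha\bar G^T\bar G$, which lie in $(0,1)$.

d) Apply (6) to ordinary TD(λ), with $x=\theta$, $f_i=G_i\theta+b_i$ and $\alpha<1/L$. We follow the contraction argument of [17]. Since $\bar\xi^TP\le\kappa\bar\xi^T$, Jensen's inequality gives $\|\gamma P\|_{\bar\xi}\le1$ in the $\bar\xi$-weighted Euclidean norm. Hence $\|P^{(\lambda)}\|_{\bar\xi}\le1$.

For $\theta\ne0$, put $v=\Phi\theta$ and $e=(I-P^{(\lambda)})v\ne0$. From $\|v-e\|_{\bar\xi}\le\|v\|_{\bar\xi}$ we obtain $-2\theta^T\bar G\theta=2\langle v,e\rangle_{\bar\xi}\ge\|e\|^2_{\bar\xi}$. Also, $\|\bar G\theta\|^2\le L\|e\|_{\bar\xi}^2$. Therefore

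$$\|(I+\alpha\bar G)\theta\|^2\le\|\theta\|^2-\alpha(1-\alpha L)\|e\|^2_{\bar\xi}<\|\theta\|^2.\qquad∎$$

## IV. Discussion

Theorem 2 shows that the change of limit point observed in [1] is not peculiar to the recursion of AlgA. Under its hypotheses, even consensus on $p-1$ auxiliary variables cannot always recover the pooled solution, however many variables are kept locally.

The additional communication is needed only for stability. Ordinary TD(λ) sends $p$ numbers and has $\theta^*$ as its unique fixed point on every admissible problem. The obstruction also does not come from a large condition number of $\bar G$, since $\bar G$ is a multiple of an orthogonal matrix throughout (8).

The gap between $2p$ and $2p-1$ has a geometric explanation. For (11), the manifolds $Z_i$ are spheres of dimension $p-1$, so they escape the noncompactness hypothesis of Lemma 3. For unequal messages, the bounds in Theorems 1a) and 3c) differ by a factor of at most $8/3$. Their ratio tends to one when $d\to\infty$ and $d/p\to0$.

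The lower bounds extend to any network of $N$ agents with positive weights. Split the agents into two nonempty groups, give the members of each group a common behavior policy, and regard each group as one party. Theorem 1 then bounds the numbers crossing that cut in one round. The same grouping preserves the form (5), so Theorem 2 holds for every $N\ge2$.

Our results concern exact solutions of the mean dynamics. A periodic schedule is covered by counting its whole period as one round. Aperiodic schedules are not covered. Neither are schemes whose convergence relies on a conserved quantity fixed by the initialization. For (11) we have proved only local stability, and we make no claim about its sampled version.

## V. Conclusion

We have determined the worst-case message size needed to hold the pooled TD solution at a linearly stable, continuously varying fixed point of a smooth time-invariant protocol. When the permitted mismatch exceeds $\gamma^{-2}$, equal messages need exactly $2p$ numbers for affine protocols and $2p-1$ in general, regardless of local memory. Further savings in one direction are paid for at a rate of order $p$ in the other. In this class, consensus on all the auxiliary variables is within one number of optimal.

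## References

[1] M. S. Stanković, M. Beko, N. Ilić, and S. S. Stanković, "Consensus on the auxiliary variables in distributed gradient-based temporal difference algorithms," in *Proc. IcETRAN*, ISBN 978-86-7466-930-3.

[2] M. S. Stanković, M. Beko, and S. S. Stanković, "Distributed value function approximation for collaborative multi-agent reinforcement learning," *IEEE Trans. Control Netw. Syst.*, 2021; arXiv:2006.10443.

[3] S. V. Macua, J. Chen, S. Zazo, and A. H. Sayed, "Distributed policy evaluation under multiple behavior strategies," *IEEE Trans. Autom. Control*, vol. 60, pp. 1260–1274, 2015.

[4] R. S. Sutton *et al.*, "Fast gradient-descent methods for temporal-difference learning with linear function approximation," in *Proc. ICML*, 2009, pp. 993–1000.

[5] X. Qian and S. Zhang, "Revisiting a design choice in gradient temporal difference learning," in *Proc. ICLR*, 2025; arXiv:2308.01170.

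[6] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[7] J. K. Ziomek, J. Wang, and Y. Yang, "Settling the communication complexity for distributed offline reinforcement learning," arXiv:2202.04862, 2022.

[8] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

[9] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, pp. 161–192, 1974.

[10] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, pp. 384–392, 1980.

[11] D. G. Saari and C. P. Simon, "Effective price mechanisms," *Econometrica*, vol. 46, pp. 1097–1125, 1978.

[12] J. S. Jordan, "The informational requirements of local stability in decentralized allocation mechanisms," in *Information, Incentives, and Economic Mechanisms*. Univ. of Minnesota Press, 1987.

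[13] K. R. Mount and S. Reiter, "On the existence of a locally stable dynamic process with a statically minimal message space," Northwestern University, Discussion Paper 550, 1983.

[14] A. Borel, "La cohomologie mod 2 de certains espaces homogènes," *Comment. Math. Helv.*, vol. 27, pp. 165–197, 1953.

[15] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[16] J. H. C. Whitehead, "The immersion of an open 3-manifold in Euclidean 3-space," *Proc. London Math. Soc.*, vol. 11, pp. 81–90, 1961.

[17] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, pp. 674–690, 1997.

[18] R. Wang, D. P. Foster, and S. M. Kakade, "What are the statistical limits of offline RL with linear function approximation?" in *Proc. ICLR*, 2021.
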